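\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\minrk}{\mathrm{minrk}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\FF}{\mathbb F}
\def\cG{\mathcal G}
\def\cV{\mathcal V}
\def\cE{\mathcal E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{No digraph of order $n$ has broadcast rate\\ strictly between $n-5/2$ and $n-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the index coding with side information (ICSI) problem for a digraph of order $n$ whose smallest feedback vertex set has size $\tau$. By results of Ong and of Byrne and Calderini, the optimal broadcast rate is $n-\tau$ when $\tau\le 2$. We ask which rate comes next. We prove that every digraph with $\tau\ge3$ has broadcast rate at most $n-5/2$, and that vector linear codes over any finite field achieve this. The bound is attained by the pentagon. Hence the four largest rates of digraphs of order $n\ge5$ are $n$, $n-1$, $n-2$ and $n-5/2$. We also show that the gap disappears if several receivers may request the same message.
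\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a sender holds $n$ messages and serves $n$ receivers. Each receiver requests its own message and already knows some of the others. The side information is recorded in a digraph $\cG$. The best scalar linear code has length equal to the min-rank of $\cG$ \cite{BBJK}, while the best rate of an arbitrary code is the broadcast rate $\beta(\cG)$ \cite{AHLSW}. The number $n-\beta(\cG)$ of transmissions saved is also studied as the entropy, or asymptotic guessing number, of $\cG$ \cite{Gad18}. It is at most the minimum size $\tau(\cG)$ of a feedback vertex set.

Dau, Skachek and Chee \cite{DSC} described the undirected graphs of min-rank $n-1$ and $n-2$. Byrne and Calderini \cite{BC} used arc contractions and partition multicast to show that, over a large field, a digraph with $\tau=2$ admits a saving of two transmissions. Ong \cite{Ong14} had obtained this over every field. For $\tau\ge3$ the saving can be smaller than $\tau$, since the pentagon has $\tau=3$ and saving $5/2$ \cite{BKL}. The broadcast rates of all digraphs of order at most five are known \cite{ABKSW}, and Gadouleau \cite{Gad18} found all savings up to four that occur for undirected graphs. For general digraphs we know of no earlier result that excludes savings slightly larger than two.

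In this paper we ask how little a digraph with $\tau\ge3$ can save, and we show that the answer is $5/2$. The question is suggested by two parts of \cite{BC}. Its table of near-extreme min-ranks has no entry for digraphs of min-rank $n-2$. Its Fano plane example is a digraph with $\tau=3$ on which fractional circuit packing \cite{CASL} saves at most $7/3$. Our proof starts from that example. We show that the vertices of a reduced digraph carry a structure of points and lines, and we build codes from it. We do not characterize the digraphs of min-rank $n-2$, but we determine those among them for which scalar linear codes are optimal.

Section II fixes notation. Section III recalls the ICSI problem and gives the reductions that we need. In Section IV we introduce the lines of a digraph. Section V treats digraphs in which all degrees are two, and Section VI those with a larger out-degree. Section VII contains the main theorem, its consequences, and the example with repeated requests.

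\section{Preliminaries}

Let $\cG=(\cV,\cE)$ be a finite digraph without parallel arcs. Side information digraphs have no loops, but we allow loops in our reductions. A \emph{circuit} is a directed cycle, possibly of length one or two. We write $N(u)$ for the set of out-neighbours of $u$, and put $N[u]=N(u)\cup\{u\}$ and $N(U)=\bigcup_{u\in U}N(u)$.

A set $U\subseteq\cV$ is \emph{acyclic} if it contains no circuit. A \emph{sink} of $U$ is a vertex of $U$ with no out-neighbour in $U$, and a \emph{source} is defined dually. A nonempty acyclic set has both. A \emph{feedback vertex set} is the complement of an acyclic set. Paths are directed, and a path \emph{runs in} $U$ if all its vertices, except possibly the last, lie in $U$.

Besides Menger's theorem, we use the following form of Rado's theorem \cite{Rado,Lovasz}. A \emph{generic} choice is one from a suitable nonempty Zariski open set.

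\begin{theorem}\label{th:rado}
Let $R_1,\dots,R_m$ be subspaces of a finite-dimensional vector space over an infinite field. Generic vectors $r_i\in R_i$ span a space of dimension
\[
\min_{J\subseteq\{1,\dots,m\}}\Big(m-|J|+\dim\sum_{i\in J}R_i\Big).
\]
\end{theorem}

\section{Index coding with side information}

Receiver $u\in\cV$ requests a message $z_u$, made of $t$ symbols of a finite alphabet, and knows $z_{N(u)}=(z_a)_{a\in N(u)}$. An \emph{index code} of block length $t$ and length $\ell$ maps $z=(z_u)_{u\in\cV}$ to $\ell$ symbols, from which every receiver can decode using its side information. Its \emph{rate} is $\ell/t$, and $\beta(\cG)$ is the infimum of the rates of all index codes. The least length of an $\FF_q$-linear index code with $t=1$ is $\minrk_q(\cG)$. For a digraph of order $n$ we have \cite{BBJK,BKL}
\[
n-\tau(\cG)\le\beta(\cG)\le\minrk_q(\cG).
\]

\begin{theorem}[\cite{Ong14}; see also \cite{BC}]\label{th:ong}
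If $\cG$ is loopless of order $n$ and $\tau(\cG)\le2$, then $\minrk_q(\cG)=\beta(\cG)=n-\tau(\cG)$ for every prime power $q$.
\end{theorem}

We describe linear codes by their kernels, as in the duality with recoverable storage systems \cite{Maz}.

\begin{definition}
A \emph{$(t,k)$-solution} for $\cG$ over a field $\FF$ is a $k$-dimensional subspace $K\subseteq(\FF^t)^{\cV}$ such that, for all $z\in K$ and $u\in\cV$,
\begin{equation}\label{eq:sol}
z_{N(u)}=0\quad\Longrightarrow\quad z_u=0.
\end{equation}
\end{definition}

Equivalently, $z_u$ is a linear function of $z_{N(u)}$ on $K$. A linear map over $\FF_q$ is an index code precisely when its kernel is a solution. Thus a $(t,k)$-solution gives a code of length $nt-k$. A subspace of a solution is a solution. A solution for a subgraph, extended by zeros, is a solution for $\cG$.

Until Section VII, $\FF$ denotes the algebraic closure of $\FF_p$ for an arbitrary prime $p$, and solutions are taken over $\FF$. The next lemma is fractional circuit packing.

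\begin{lemma}\label{lm:five}
If $\cG$ has five circuits such that each vertex lies on at most two of them, then $\cG$ has a $(2,5)$-solution.
\end{lemma}
\begin{proof}
Give each circuit a variable, and let $z_u$ list the variables of the circuits through $u$, padded with zeros. Each of these variables also appears at an out-neighbour of $u$.
\end{proof}

\begin{definition}
A digraph $\cG$ is \emph{critical} if it has no loops, all its out-degrees are at least two, $\tau(\cG)\ge3$, and $\tau(\cG-e)\le2$ for every arc $e$.
\end{definition}

The following reduction extends the arc contraction of \cite{BC} to both directions.

\begin{lemma}\label{lm:reduction}
Suppose that some digraph with $\tau\ge3$ has no $(2,5)$-solution. Then there is a critical digraph with no $(2,5)$-solution in which either
\begin{itemize}
\item[(a)] all in-degrees and out-degrees equal two, or
\item[(b)] one vertex has out-degree at least three, and all others have out-degree two.
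\end{itemize}
\end{lemma}
\begin{proof}
Take a counterexample $\cG$, with loops allowed, for which $|\cV|+|\cE|$ is least. Then $\tau(\cG-e)\le2$ for every arc $e$, and every vertex lies on a circuit.

Suppose that $x$ has a loop, so that (\ref{eq:sol}) holds trivially at $x$. Then $\tau(\cG-x)\ge2$. Hence $\cG-x$ has a $(1,2)$-solution: this is clear if it has two loops, or a loop and a circuit disjoint from it, and otherwise it follows from Theorem \ref{th:ong} applied to a loopless subgraph with $\tau=2$. Two copies of this solution, with one free coordinate at $x$, form a $(2,5)$-solution. So $\cG$ has no loops.

Suppose that $N(u)=\{a\}$. Delete $u$ and redirect to $a$ the arcs that entered $u$. A feedback vertex set of the new digraph is one of $\cG$, so the new digraph has a $(2,5)$-solution. Setting $z_u=z_a$ extends it to $\cG$, a contradiction.

Suppose that $x$ is the only in-neighbour of $u$. Delete $u$ and add the arcs from $x$ to $N(u)$. Again the new digraph has a $(2,5)$-solution. On it we can write
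\[
z_x=\Phi(z_{N(x)\setminus\{u\}})+\Psi(z_{N(u)})
\]
with $\Phi$ and $\Psi$ linear. Setting $z_u=\Psi(z_{N(u)})$ extends it to $\cG$, a contradiction.

Thus $\cG$ is critical and all in-degrees are at least two. If all out-degrees are two, then (a) holds. Otherwise fix a vertex $v$ of out-degree at least three. As long as another vertex $u$ has out-degree at least three, transfer two of its out-going arcs to a new vertex $m$ and add the arc $(u,m)$. The circuits of the two digraphs correspond, and those through $m$ pass through $u$, so the new digraph is critical. A solution for it restricts injectively to a solution for the old one, because $z_m$ is determined by $z_{N(m)}$. This process ends with a digraph as in (b).
\end{proof}

\section{The lines of a digraph}

In this section $\cG$ is critical. Call $X\subseteq\cV$ \emph{closed} if $N(u)\subseteq X$ implies $u\in X$. The \emph{closure} $\cl(F)$ is the least closed set containing $F$; compare \cite{Gad13}. It is obtained from $F$ by repeatedly adjoining a vertex whose out-neighbours are all present. Hence $\cl(F)\setminus F$ is acyclic and its out-neighbours lie in $\cl(F)$. Since $\tau(\cG)\ge3$, the closure of two vertices is never $\cV$.

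\begin{definition}
A \emph{line} is an inclusion-maximal set among the closures of pairs of distinct vertices. For each line $X$ we fix a pair $\partial X$ with $\cl(\partial X)=X$, called its \emph{boundary}. Its \emph{interior} is $X^\circ=X\setminus\partial X$. A line is \emph{long} if its interior is nonempty.
\end{definition}

Any two vertices lie on a line. The only line containing $\partial X$ is $X$. A circuit that meets $X$ meets $\partial X$, because $X^\circ$ is acyclic and $N(X^\circ)\subseteq X$.

\begin{lemma}\label{lm:fan}
Let $U$ be acyclic with $N(U)\subseteq U\cup\{\xi,\eta\}$, where $\xi,\eta\notin U$ are distinct. Then each $u\in U$ has paths to $\xi$ and to $\eta$ that run in $U$ and share only $u$.
\end{lemma}
\begin{proof}
Otherwise, by Menger's theorem, a vertex $y\ne u$ meets all paths from $u$ to $\{\xi,\eta\}$ that run in $U$. The vertices reachable from $u$ without meeting $y$ then form a subset of $U$. A sink of this subset has out-degree at most one, which is impossible.
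\end{proof}

Two distinct lines with at least two common vertices are said to form a \emph{hinge}. Distinct lines with a common interior vertex form a hinge, since both contain its out-neighbours.

\begin{lemma}\label{lm:hinge}
Let $X,Y$ form a hinge and put $I=X^\circ\cap Y^\circ$.
\begin{enumerate}
\item Exactly one vertex $\xi$ of $\partial X$ lies on $Y$, and exactly one vertex $\eta$ of $\partial Y$ lies on $X$. Moreover $\xi\in Y^\circ$, $\eta\in X^\circ$ and $X\cap Y=\{\xi,\eta\}\cup I$.
\item Each vertex of $I$ has paths to $\xi$ and to $\eta$ that run in $I$ and share only their first vertex.
\item A path from $\eta$ running in $X^\circ$ avoids $I$, as does a path from $\xi$ running in $Y^\circ$.
\item If $N(u)\subseteq X\cap Y$, then $u\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $(X\cap Y)\setminus I$ has at least two elements. This is clear if $I$ is empty, and otherwise it contains the out-neighbours of a sink of $I$. Each of its elements lies in $\partial X\cup\partial Y$, and neither line contains the whole boundary of the other. This gives 1), and 2) follows from Lemma \ref{lm:fan}.

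A path violating 3) could be closed up by 2), giving a circuit in $X^\circ$ or in $Y^\circ$. In 4) we have $u\in X\cap Y$. If $u$ were $\xi$ or $\eta$, it would have an out-neighbour in $I$, contrary to 3).
\end{proof}

By Lemma \ref{lm:fan} there are paths from $\eta$ to $\xi$ running in $X^\circ$ and from $\xi$ to $\eta$ running in $Y^\circ$. Two such paths form a circuit in $(X^\circ\cup Y^\circ)\setminus I$, which we call a \emph{hinge circuit}.

\begin{lemma}\label{lm:three}
Two distinct vertices lie on at most two lines. In particular, each vertex is interior to at most two lines.
\end{lemma}
\begin{proof}
Suppose that three lines $X,Y,Z$ have two common vertices. As in Lemma \ref{lm:hinge}, at least two vertices of $X\cap Y\cap Z$ are not interior to all three lines. Each line has at most one boundary vertex in this intersection, so we may call them $\xi\in\partial X$ and $\eta\in\partial Y$. Then $\xi\in Y^\circ\cap Z^\circ$ and $\eta\in X^\circ\cap Z^\circ$.

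The hinge $Y,Z$ gives a path from $\xi$ to $\eta$ running in $Z^\circ$, and the hinge $X,Z$ gives one from $\eta$ to $\xi$. This contradicts the acyclicity of $Z^\circ$. For the last assertion, consider two out-neighbours of the vertex.
\end{proof}

\begin{lemma}\label{lm:witness}
For every arc $e=(u,a)$ there is a line $Z$ such that $\partial Z$ meets every circuit not using $e$. For such a line, $u,a\notin Z$ and $N(u)\setminus\{a\}\subseteq Z$.
\end{lemma}
\begin{proof}
Take a line $Z$ containing a feedback vertex set of $\cG-e$ of size two. Every vertex outside $Z$ has an out-neighbour outside $Z$. So $\cG-Z$ has a circuit, which must use $e$. If $u$ had a second out-neighbour outside $Z$, we could walk indefinitely in $\cG-Z$ without using $e$, and so find a circuit avoiding both $Z$ and $e$.
\end{proof}

We call $Z$ a \emph{witness} for $e$.

\section{Digraphs with all degrees two}

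Our first code uses vectors in general position, as in the local colouring scheme of \cite{SDL}, but attaches them to lines.

\begin{lemma}\label{lm:mds}
Let $\cG$ be a loopless digraph with $\tau(\cG)\ge3$ and all out-degrees two. If every vertex lies on at most three long lines, then $\cG$ has a $(2,5)$-solution.
\end{lemma}
\begin{proof}
Let $J_u$ consist of the long lines through $u$, completed to three elements by symbols belonging to $u$ alone. Assign vectors of $\FF^5$ to all lines and symbols so that any five are independent. Write $\langle J\rangle$ for the span of the vectors assigned to $J$. Then
\begin{equation}\label{eq:gp}
\langle J\rangle\cap\langle J'\rangle=\langle J\cap J'\rangle
\quad\text{if } |J\cup J'|\le5.
\end{equation}
For $y\in\FF^5$, let $z_u$ be the class of $y$ in $\FF^5/\langle J_u\rangle\cong\FF^2$.

Let $N(u)=\{a,b\}$. Some line contains $a$ and $b$, and every such line contains $u$ and is therefore long. Thus $\emptyset\ne J_a\cap J_b\subseteq J_u$, and (\ref{eq:gp}) gives $\langle J_a\rangle\cap\langle J_b\rangle\subseteq\langle J_u\rangle$. This is (\ref{eq:sol}).

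It remains to see that $y\mapsto z$ is injective. We have $|J_a\cap J_b|\le2$, because $J_a=J_b$ would make three lines contain $N(u)$, hence $u$, $a$ and $b$. This is excluded by Lemma \ref{lm:three}, whose proof uses only that $\cG$ is loopless with out-degrees at least two. Starting from $\langle J_a\cap J_b\rangle$, we may therefore apply (\ref{eq:gp}) to each $\langle J_x\rangle$ in turn. Since no line is all of $\cV$, we obtain $\bigcap_x\langle J_x\rangle=0$.
\end{proof}

\begin{example}
In the Fano instance of \cite{BC}, the sets $N(1),\dots,N(7)$ are
\[
\{2,3\},\{6,7\},\{5,7\},\{2,5\},\{1,6\},\{3,4\},\{1,4\}.
\]
Its lines are the seven sets $N[u]$, and $\tau=3$. Every circuit has length at least three, so fractional circuit packing saves at most $7/3$. The binary code of \cite{BC} saves $3$. Lemma \ref{lm:mds} saves $5/2$ in every characteristic.
\end{example}

\begin{lemma}\label{lm:euler}
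Let $\cG$ be critical, with all in-degrees and out-degrees two. If some vertex $w$ lies on four long lines, then $\cG$ has five arc-disjoint circuits.
\end{lemma}
\begin{proof}
If $L$ is a long line, a sink $u$ of $L^\circ$ has $N(u)=\partial L$, and so determines $L$. Hence $w$ is a boundary vertex of at most two long lines. By Lemma \ref{lm:three}, $w$ is interior to two lines $X,Y$ and is a boundary vertex of two others, $L_1$ and $L_2$. Its in-neighbours $u_1,u_2$ satisfy
\[
N(u_i)=\partial L_i=\{w,c_i\}.
\]
Since the four lines are distinct,
\begin{equation}\label{eq:ci}
c_i\notin X\cup Y,\quad c_1\ne c_2,\quad c_1\ne u_2,\quad c_2\ne u_1.
\end{equation}

Take $\xi,\eta,I$ as in Lemma \ref{lm:hinge}, and a hinge circuit $C$. Write $\partial X=\{\xi,\gamma\}$ and $\partial Y=\{\eta,\gamma'\}$. A sink $w_0$ of $I$ has arcs to $\xi$ and $\eta$, and the other arc into each of these vertices belongs to $C$. A sink of $I\setminus\{w_0\}$ would send a third arc to $\xi$ or $\eta$. Therefore $I=\{w\}$.

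Put $X'=X\setminus Y$, $Y'=Y\setminus X$ and $R=\cV\setminus(X\cup Y)$. There are $2|X'|+2$ arcs with tail in $X^\circ$. Three of them have their head outside $X'$, namely the two arcs from $w$ and the arc of $C$ into $\xi$. So exactly one arc with head in $X'$ has its tail outside $X^\circ$. We call it the \emph{entrance} of $X'$. Its tail lies in $R\cup\{\gamma,\gamma'\}$.

Every vertex of $X'\setminus\{\gamma\}$ has an out-going arc not on $C$, and the head of that arc is in $X'$. Hence the entrance continues inside $X'$ to $\gamma$ without using an arc of $C$. The same statements hold for $Y'$ and $\gamma'$.

Suppose first that $R$ contains a circuit $C'$. We walk backwards from $\gamma$ as follows. From $\gamma$ or $\gamma'$, retrace the path just described and its entrance. From a vertex of $R$, retrace an in-coming arc not on $C'$. Each step ends in $R\cup\{\gamma,\gamma'\}$, so the walk never stops. It therefore contains a circuit $C''$, which avoids $w$ and the arcs of $C$ and $C'$.

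Delete the arcs of $C$, $C'$ and $C''$. In-degrees still equal out-degrees, so the remaining arcs decompose into circuits. Two of these pass through $w$, and we have five circuits as required.

Suppose now that $R$ is acyclic. We derive a contradiction. By (\ref{eq:ci}), $R$ is nonempty. Let $s$ be a sink of $R$. Since $X$ and $Y$ are closed, $s$ has one out-neighbour in $X'$ and one in $Y'$, so it is the tail of both entrances.

Let $Z$ be a witness for $(u_1,c_1)$. Then $w\in Z$, and $\partial Z$ meets $C$. If $w\in Z^\circ$, then $Z\in\{X,Y\}$ by Lemma \ref{lm:three}. If $w\in\partial Z$, then $\partial Z$ lies on $X$ or on $Y$, with the same conclusion.

Assume that $Z=X$. We claim that $u_1=\gamma'$. If not, then $u_1\in R$. Let $U$ consist of $\gamma'$ and the vertices reachable from it through $R\setminus\{u_1\}$. We have $s\notin U$, since otherwise the entrance of $Y'$ would complete a circuit avoiding $X$ and $u_1$. So $U$ is acyclic and $N(U)\subseteq U\cup\{u_1,w\}$. A sink of $U$ has out-neighbours $u_1$ and $w$. It must be $u_2$, which contradicts (\ref{eq:ci}). This proves the claim.

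In the same way, $Z=Y$ implies $u_1=\gamma$. The argument applies equally to $u_2$, so $\{u_1,u_2\}=\{\gamma,\gamma'\}$. A source of $R$ has in-neighbours $\gamma$ and $\gamma'$, and hence equals both $c_1$ and $c_2$. This contradicts (\ref{eq:ci}).
\end{proof}

When all degrees are two, a vertex lies on at most two of any family of arc-disjoint circuits. Lemmas \ref{lm:five}, \ref{lm:mds} and \ref{lm:euler} therefore give the following.

\begin{proposition}\label{pr:a}
A critical digraph with all in-degrees and out-degrees two has a $(2,5)$-solution.
\end{proposition}

\section{Digraphs with a vertex of larger out-degree}

In this section $\cG$ is as in Lemma \ref{lm:reduction}(b). Let $v$ be the exceptional vertex, let $a_1,a_2,a_3$ be three of its out-neighbours, and let $Z_i$ be a witness for $(v,a_i)$. Whenever $\{i,j,k\}=\{1,2,3\}$, we have
\begin{equation}\label{eq:tri}
a_j,a_k\in Z_i\quad\text{and}\quad v,a_i\notin Z_i.
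\end{equation}
This triangle of lines restricts the hinges of $\cG$ in three ways.

\begin{lemma}\label{lm:unique}
If $f\in\partial Z_i$, then $N(f)$ lies on exactly one line.
\end{lemma}
\begin{proof}
Write $\partial Z_i=\{f,g\}$, and suppose that $N(f)$ lies on two lines $X,Y$. Then $f\in X^\circ\cap Y^\circ$ by Lemma \ref{lm:hinge}, so a hinge circuit $C$ avoids $f$. Neither $X$ nor $Y$ equals $Z_i$, so neither contains $g$. Thus $C$ avoids $\partial Z_i$ and passes through $v$. Say $v\in X^\circ$. By Lemma \ref{lm:hinge}, part 2), there is a path from $f$ to $\eta$, and then along $C$ to $v$, inside $X^\circ$.

Now $X$ and $Z_i$ form a hinge, since both contain $a_j$ and $a_k$. One of $a_j,a_k$ is either $f$ or a vertex of $X^\circ\cap Z_i^\circ$. In both cases there is a path from $v$ to $f$ inside $X^\circ$. This contradicts the acyclicity of $X^\circ$.
\end{proof}

\begin{lemma}\label{lm:noline}
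No line contains $a_1$, $a_2$ and $a_3$. In particular, $v$ is interior to no line.
\end{lemma}
\begin{proof}
Suppose that $Y$ is such a line. By (\ref{eq:tri}) it forms a hinge with each $Z_i$. Let $\theta_i$ be the vertex of $\partial Z_i$ in $Y^\circ$. By Lemma \ref{lm:unique}, $\theta_i$ is interior to no other line. All other vertices of $Y\cap Z_i$ are interior to $Z_i$.

Suppose that $a_j\in Y^\circ$. By Lemma \ref{lm:three} it is not interior to both $Z_i$ and $Z_k$, so it equals $\theta_i$ or $\theta_k$. It is then interior to $Y$ alone, so it equals both. Consequently $a_j$ and $a_k$ cannot both be interior to $Y$, as both would equal $\theta_i$. Hence two of the three vertices form $\partial Y$. They lie on some $Z_i$, so $Y=Z_i$, contrary to (\ref{eq:tri}).
\end{proof}

\begin{lemma}\label{lm:double}
No vertex lies on four distinct lines $X,L,Y,M$ such that $X,L$ form a hinge and $Y,M$ form a hinge.
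\end{lemma}
\begin{proof}
Let $w$ be such a vertex. It is interior to a line of each hinge, say to $X$ and $Y$. By Lemma \ref{lm:three}, $w\in\partial L\cap\partial M$, and so $L\cap M=\{w\}$.

Write $\partial X=\{\xi,\gamma\}$ and $\partial Y=\{\eta,\gamma'\}$, with $\xi\in Y^\circ$ and $\eta\in X^\circ$. Lemma \ref{lm:three} gives $\xi,\eta\notin L\cup M$. Therefore $\gamma\in L^\circ$ and $\gamma'\in M^\circ$. The same lemma now gives $\gamma'\notin L$ and $\gamma\notin M$, so $L\cap Y=M\cap X=\{w\}$.

By Lemma \ref{lm:fan} we can choose three pairs of paths, each pair sharing only its first vertex: from $w$ to $\xi,\eta$ running in $X^\circ\cap Y^\circ$, from $\eta$ to $\xi,\gamma$ running in $X^\circ$, and from $\xi$ to $\eta,\gamma'$ running in $Y^\circ$. Choose also a path from $\gamma$ to $w$ running in $L^\circ$, and one from $\gamma'$ to $w$ running in $M^\circ$. By Lemma \ref{lm:hinge} and the intersections found above, these eight paths are internally disjoint. They form three circuits, through
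\[
(\xi,\eta),\qquad (w,\eta,\gamma),\qquad (w,\xi,\gamma')
\]
respectively. These circuits meet pairwise only in $\eta$, $\xi$ and $w$, and they avoid $v$ by Lemma \ref{lm:noline}.

Each $\partial Z_i$ meets all three circuits. It therefore consists of one of $w,\xi,\eta$ and a vertex of the remaining circuit. So each $Z_i$ is $X$, or $Y$, or a line of one of two types:
\begin{itemize}
\item type $\eta$, with boundary $\{\eta,\mu\}$ and $\mu\in M^\circ\setminus Y$;
\item type $\xi$, with boundary $\{\xi,\lambda\}$ and $\lambda\in L^\circ\setminus X$.
\end{itemize}
The $Z_i$ are distinct, so by symmetry we may suppose that $Z=Z_1$ has type $\eta$. We show that $Z$ meets every other line on this list in at most the vertex $\eta$.

This holds for $Y$ and for lines of type $\eta$, because two lines forming a hinge share no boundary vertex. In particular $\xi\notin Z$. Next, $\partial Z$ misses $L$, so no vertex is interior to both $Z$ and $L$. As $\partial Z$ also misses $L^\circ$, we get $Z\cap L^\circ=\emptyset$. Thus $\gamma\notin Z$, so $Z$ misses $\partial X$ and $Z\cap X=\{\eta\}$.

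Finally, let $Z'$ have type $\xi$. We have just seen that $Z$ misses $\partial Z'$, and by symmetry $Z'$ misses $\partial Z$. A common vertex would be interior to both lines and create a hinge, so $Z\cap Z'=\emptyset$.

However, $Z_1$ meets $Z_2$ in $a_3$ and $Z_3$ in $a_2$. This is a contradiction.
\end{proof}

We now construct the code. Two vectors of the solution are prescribed, and the rest is chosen generically.

\begin{proposition}\label{pr:b}
A critical digraph as in Lemma \ref{lm:reduction}(b) has a $(2,5)$-solution.
\end{proposition}
\begin{proof}
Let $\partial Z_1=\{f_1,f_2\}$, so that $T=\{f_1,f_2,v\}$ is a feedback vertex set. Put $A_{f_j}=N(f_j)$ and $A_v=\{a_1,a_2,a_3\}$. By Lemmas \ref{lm:unique} and \ref{lm:noline}, $A_{f_j}$ lies on a unique line $L_j$, which contains $f_j$, while $A_v$ lies on no line.

We have $L_1\ne L_2$. Otherwise both would equal $Z_1$ and no arc would leave $Z_1$. The arc $(v,a_2)$ would then lie on no circuit, contrary to criticality.

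\emph{Step 1: a six-dimensional space.}
Write $z_u=(z_{u,1},z_{u,2})$. For $j=1,2$, let $h_j\in(\FF^2)^{\cV}$ have coordinate $(u,j)$ equal to $1$ for $u\notin L_j$, and all other coordinates $0$. For $u\notin T$, let $R_u$ be the space of linear forms in $z_{N[u]}$ that vanish on $h_1$ and $h_2$. Choose two generic forms from each $R_u$, and let $K'$ be the common kernel of all the chosen forms.

If $u\in L_j$, then $R_u$ contains $z_{u,j}$. If $u\notin L_j$, then $u$ has an out-neighbour $a\notin L_j$, and $R_u$ contains $z_{u,j}-z_{a,j}$. So the two generic forms express $z_u$ in terms of $z_{N(u)}$. Since $\cV\setminus T$ is acyclic, $K'$ has dimension six. It contains $h_1,h_2$ and satisfies (\ref{eq:sol}) outside $T$.

For $x\in T$, let $K'_x=\{z\in K':z_{A_x}=0\}$. We will prove that
\begin{equation}\label{eq:dim}
\dim K'_{f_j}\le2\quad\text{and}\quad\dim K'_v\le1.
\end{equation}
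This suffices. Indeed, $H=\langle h_1,h_2\rangle$ meets $K'_{f_j}$ in $\langle h_j\rangle$ and meets $K'_v$ in $0$. So each $K'_x$ has an image of dimension at most one in $K'/H$. A generic five-dimensional space $K$ with $H\subseteq K\subseteq K'$ then satisfies $K\cap K'_{f_j}=\langle h_j\rangle$ and $K\cap K'_v=0$. As $h_j$ vanishes at $f_j$, the space $K$ is a $(2,5)$-solution.

\emph{Step 2: a counting condition.}
Fix $x\in T$ and write $A=A_x$. Put $\epsilon=1$ if $x=v$, and $\epsilon=0$ otherwise. Restrict all forms to the vectors that vanish on $A$. To prove (\ref{eq:dim}) we need the chosen forms to have rank at least $2|\cV\setminus T|-\epsilon$. By Theorem \ref{th:rado}, it is enough to show for every nonempty $S\subseteq\cV\setminus T$ that the restricted spaces $R_u$, $u\in S$, span a space of dimension at least $2|S|-\epsilon$.

Put $\Omega=S\cup N(S)\cup A$ and $B=\Omega\setminus S$. Let $\Gamma_j$ be the undirected graph on $\Omega\setminus L_j$ in which two vertices are adjacent if they lie in a common set $N[u]$ with $u\in S$. Let $\kappa_j$ be its number of components, let $t_j$ be the number that meet $A$, and put $\sigma_j=|B|-\kappa_j$.

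A vector supported on $\Omega\setminus A$ is annihilated by all these $R_u$ precisely when, for each $j$, its $j$th coordinate vanishes on $L_j$ and is constant on the components of $\Gamma_j$. Such vectors form a space of dimension $\sum_j(\kappa_j-t_j)$. The span in question thus has dimension
\[
2|S|-2|A|+\sigma_1+\sigma_2+t_1+t_2.
\]
So we must show that
\begin{equation}\label{eq:count}
\sigma_1+\sigma_2+t_1+t_2\ge
\begin{cases}4&\text{if }x\ne v,\\ 5&\text{if }x=v.\end{cases}
\end{equation}

Build $\Gamma_j$ by starting from $B\setminus L_j$ and processing the vertices of $S$, each after its out-neighbours. Since $L_j$ is closed, no step creates a component. A step is a \emph{merge} if both out-neighbours lie outside $L_j$ and in different components. Then $\sigma_j$ equals $|B\cap L_j|$ plus the number of merges.

The first vertex processed has out-neighbours $c,c'\in B$, so $\sigma_j\ge1$. Also $t_j\ge1$ unless $x=f_j$. Suppose that (\ref{eq:count}) fails. Then $\sigma_1=\sigma_2=1$ and $t_1,t_2\le1$. It follows that, for both values of $j$:
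\begin{itemize}
\item[(i)] $L_j$ contains at most one of $c,c'$ and no other vertex of $B$;
\item[(ii)] no step after the first is a merge.
\end{itemize}

\emph{Step 3: a contradiction.}
Call a line \emph{ordinary} if it differs from $L_1$ and $L_2$. No ordinary line contains $A$. By Lemma \ref{lm:three}, an ordinary line contains at most one vertex of $O=L_1\cap L_2$.

Let $P_0$ be a line through $c$ and $c'$. It is ordinary by (i). Let $\Omega_0\subseteq P_0$ be obtained from $\{c,c'\}$ by repeatedly adjoining vertices of $S$ whose two out-neighbours are present. We may process $S\cap\Omega_0$ first.

Suppose that $\Omega_0\cap O=\emptyset$. If $S\not\subseteq\Omega_0$, the next vertex processed has an out-neighbour in $B\setminus\{c,c'\}$, which by (i) is so far an isolated vertex of both graphs. Its other out-neighbour is not in $O$, so this step is a merge in one of the graphs, contrary to (ii). Hence $S\subseteq\Omega_0$.

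Since $A\not\subseteq P_0$, some vertex of $A$ lies outside $\Omega_0$, and it is isolated in both $\Gamma_1$ and $\Gamma_2$. A second vertex of $A$ is not in $O$, so $t_j\ge2$ for some $j$. This is a contradiction.

Suppose instead that $d\in\Omega_0\cap O$. We assign to each $y\in\Omega\setminus\{d\}$ an ordinary line $P(y)$ through $y$ and $d$, so that $P$ is constant on $N[u]\setminus\{d\}$ for each $u\in S$. Put $P(y)=P_0$ on $\Omega_0\setminus\{d\}$. For $y\in B\setminus\{c,c'\}$ take any line through $y$ and $d$, which is ordinary by (i). At every stage $P$ is constant on the components of both graphs, and the following holds.
\begin{itemize}
\item[$(*)$] If $P(y)\ne P(y')$, then for some $j$ neither $y$ nor $y'$ lies on $L_j$.
\end{itemize}
Indeed, $y,y'\notin O$ because their ordinary lines already contain $d$. If $(*)$ failed, we could therefore assume $y\in L_1$ and $y'\in L_2$. The four lines $L_1,P(y),L_2,P(y')$ through $d$ would contradict Lemma \ref{lm:double}.

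Now process $u\in S\setminus\Omega_0$. By $(*)$ and (ii), its out-neighbours other than $d$ have been assigned the same line. This line contains $N(u)$, hence $u$, and we take it as $P(u)$. This completes the assignment.

No ordinary line contains $A$, so there are $y,y'\in A\setminus\{d\}$ with $P(y)\ne P(y')$. By $(*)$ they lie in different components of some $\Gamma_j$. Thus $t_j\ge2$, a contradiction. This proves (\ref{eq:count}), and hence (\ref{eq:dim}).
\end{proof}

\section{On directed graphs with rate close to the order}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\cG$ be a digraph of order $n$ with $\tau(\cG)\ge3$, and let $q$ be a prime power. Over some finite extension of $\FF_q$, the digraph $\cG$ has a linear index code of block length $2$ and length $2n-5$. Consequently it has an $\FF_q$-linear index code of rate $n-5/2$, and
\[
\beta(\cG)\le n-\frac52.
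\]
For every $n\ge5$ there is a digraph with $\tau=3$ for which equality holds.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:reduction} and Propositions \ref{pr:a} and \ref{pr:b}, $\cG$ has a $(2,5)$-solution over the algebraic closure of $\FF_q$. It has a basis with entries in some field $\FF_{q^m}$, which gives the first assertion. Viewed over $\FF_q$, this code has block length $2m$ and length $(2n-5)m$.

The pentagon, with each edge regarded as two opposite arcs, has $\tau=3$ and $\beta=5/2$ \cite{BKL}. Adding an isolated vertex increases the broadcast rate by one.
\end{proof}

Combining this with Theorem \ref{th:ong}, we obtain the following.

\begin{corollary}
Let $\cG$ be a side information digraph of order $n$. Then $\beta(\cG)>n-5/2$ if and only if $\tau(\cG)\le2$, in which case $\beta(\cG)=n-\tau(\cG)$. Whether this holds can be decided in time $O(n^4)$, by testing all pairs of vertices.
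\end{corollary}

\begin{corollary}
Suppose that $\minrk_q(\cG)=n-2$. If $\tau(\cG)=2$, then scalar $\FF_q$-linear codes are optimal among all codes. Otherwise a vector $\FF_q$-linear code has a rate that is smaller by $1/2$.
\end{corollary}

The table summarizes the largest broadcast rates of digraphs of order $n\ge5$.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\tau(\cG)$ & $\beta(\cG)$ & Reference\\
\hline
$0$ & $n$ & \cite{BBJK}\\
$1$ & $n-1$ & \cite{Ong14,BC}\\
$2$ & $n-2$ & \cite{Ong14,BC}\\
$\ge3$ & $\le n-5/2$ (sharp) & Theorem \ref{th:main}\\
\hline
\end{tabular}
\end{center}

\begin{remark}
Time sharing already gives a saving larger than two, but by an amount that depends on the digraph. If $\tau(\cG)\ge3$ and $C$ is a circuit of length $k$, use $C$ once and the code of Theorem \ref{th:ong} once on each $\cG-u$ with $u\in C$. This saves $2+1/k$. So Theorem \ref{th:main} is easy for digraphs with a circuit of length two, including all undirected graphs. Its content lies in the remaining case.
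\end{remark}

We close by showing that it matters that each message is requested only once. For a hypergraph instance in the sense of \cite{AHLSW,BC}, call a set of messages closed if it contains the request of every receiver whose side information it contains. Let $\tau$ be the least size of a set whose closure contains all messages. For digraphs this agrees with the earlier definition.

\begin{proposition}
For every $r\ge3$ there is a hypergraph instance with $n=3r$ messages, $\tau=3$ and broadcast rate
\[
\beta=n-2-\frac{2}{r-1}.
\]
\end{proposition}
\begin{proof}
The messages are $x_i,y_i,y_i'$ for $1\le i\le r$. For each $i\ne j$, one receiver requests $x_j$ and knows $y_i,y_i'$. Each $y_i$ and each $y_i'$ is requested by a receiver that knows $x_1,\dots,x_r$. The closure of $\{y_i,y_i'\}$ misses $x_i$, and all other pairs are closed. The closure of $\{y_1,y_1',x_1\}$ contains every message. Hence $\tau=3$.

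Take $t=r-1$ and $2r$ variables $\alpha_j,\alpha_j'$. Put
\begin{gather*}
x_j=(\alpha_j,\alpha_j',0,\dots,0),\\
y_i=(\alpha_j)_{j\ne i},\qquad y_i'=(\alpha_j')_{j\ne i}.
\end{gather*}
The resulting $2r$-dimensional space is the kernel of an index code of rate $n-2r/(r-1)$.

Conversely, take any code of block length $t$ and length $\ell$. Let $E$ be the broadcast for uniform independent messages, and measure entropy in alphabet symbols. Given $E$, the $x_j$ determine all messages, so $H(x_1,\dots,x_r\mid E)\ge nt-\ell$. Han's inequality gives
\begin{align*}
(r-1)(nt-\ell)&\le\sum_{i=1}^r H\big((x_j)_{j\ne i}\mid E\big)\\
&\le\sum_{i=1}^r H(y_i,y_i'\mid E)\le 2rt.
\end{align*}
Thus $\ell/t\ge n-2r/(r-1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLSW} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008, pp.~823--832.

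\bibitem{ABKSW} F.~Arbabjolfaei, B.~Bandemer, Y.-H.~Kim, E.~\c{S}a\c{s}o\u{g}lu and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013, pp.~962--966.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S.~Jayram and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1479--1494, 2011.

\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp.~1257--1264.

\bibitem{BKL} A.~Blasiak, R.~Kleinberg and E.~Lubetzky, ``Broadcasting with side information: bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{BC} E.~Byrne and M.~Calderini, ``Bounding the optimal rate of the ICSI and ICCSI problem,'' arXiv:1604.05991, 2016.

\bibitem{CASL} M.~A.~R.~Chaudhry, Z.~Asad, A.~Sprintson and M.~Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011.

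\bibitem{DSC} S.~H.~Dau, V.~Skachek and Y.~M.~Chee, ``Optimal index codes with near-extreme rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~1515--1527, 2014.

\bibitem{Gad13} M.~Gadouleau, ``Closure solvability for network coding and secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Gad18} M.~Gadouleau, ``On the possible values of the entropy of undirected graphs,'' \emph{J. Graph Theory}, vol.~88, 2018.

\bibitem{Lovasz} L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, Academic Press, 1977, pp.~45--86.

\bibitem{Maz} A.~Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{Ong14} L.~Ong, ``A new class of index coding instances where linear coding is optimal,'' in \emph{Proc. NetCod}, 2014.

\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.

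\bibitem{SDL} K.~Shanmugam, A.~G.~Dimakis and M.~Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013.

\end{thebibliography}

\end{document}
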